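\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ND}{\mathbf{ND}}
\newcommand{\SReg}{\mathrm{SReg}}
\newcommand{\g}{\gamma}
\newcommand{\G}{\Gamma}
\newcommand{\gb}{{\boldsymbol\gamma}}

\title{Minimax regret of never-decreasing pricing against a strategic buyer with unknown discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider repeated posted-price auctions in which a seller who may never lower the price faces a strategic buyer with a fixed private valuation. Drutsa (2017) obtained regret $C_\g\log\log T$ in this setting for a known geometric discount rate $\g>(\sqrt5-1)/2$, with $C_\g\to\infty$ as $\g\to1$. We let the discount sequence be unknown and non-geometric. We assume only that the weight of each round is less than that of the next $m$ rounds together, and is at least a $1/H$ share of all the remaining weight.

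First, we give a horizon-independent, weakly consistent, never-decreasing algorithm with regret at most $\log_2\log_2T+2m+46H\min\{m,H\}$. The discounting thus enters only additively, and the leading constant $1$ is optimal. Second, we show that every term is necessary: the minimax regret of deterministic never-decreasing pricing is $\Theta(\min\{T,\log\log T+m+H\min\{m,H\}\})$. Finally, we deduce the optimal regret for every geometric rate, and a polynomial gap between sellers who may and may not lower prices.
\end{abstract}

\section{Introduction}

Many auctions on ad exchanges have a single bidder, and the reserve price of such an auction is simply a posted price~\cite{ARS,MM}. The same bidder returns many times. He knows that the seller learns from him, so he may refuse a profitable offer in order to get better ones later.

We work in the standard model of this interaction. The buyer has a \emph{fixed} private valuation and maximizes his discounted surplus. The seller announces a deterministic algorithm, which is judged by its worst-case \emph{strategic regret} over $T$ rounds.

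Drutsa~\cite{D17,D18} showed that the rate $\log\log T$ is attainable by a horizon-independent algorithm, prePRRFES, that \emph{never decreases} its price and is weakly consistent. That theorem is proved for geometric discounting with a rate $\g>(\sqrt5-1)/2$. The algorithm must be tuned to $\g$ from both sides. With $H=1/(1-\g)$, the factor in front of $\log\log T$ is at least of order $H\log H$. Even for algorithms that may lower prices, the best published bounds known to us are $O(H\log H\log\log T)$~\cite{DWWW} and $O(\log T+H\log H)$~\cite{HLNW}; see \cite[Table~1]{Zuo}.

Our goal is to find the exact order of the regret of never-decreasing pricing, in the horizon and in the discounting at once, when the seller does not know the discount sequence. We describe what the seller does know by two numbers. The buyer prefers the next $m$ goods to the present one, and he values all the remaining goods at no more than $H$ times the present one.

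\emph{The first contribution} is an algorithm with regret at most
$$\log_2\log_2T+2m+46H\min\{m,H\}$$
against every such buyer (Theorem~\ref{th_upper}). The case $m=2$ contains all the buyers covered by the theorem on prePRRFES, and there our bound is $\log_2\log_2T+O(1/(1-\g))$. A wrong guess of $H$ changes only the additive term.

\emph{The second contribution} is a matching lower bound for all $m\ge2$, $H\ge3$ and $T\ge4$ (Theorem~\ref{th_minimax}). Its main part is the product $H\min\{m,H\}$, which does not appear for any single geometric sequence. To prove it, we build a path along which the price grows slowly. We then construct discount sequences under which buyers with low valuations choose the initial parts of that path.

\emph{Finally}, we derive the optimal regret for each geometric rate (Corollary~\ref{cor_geom}). We also show that a ban on lowering prices can raise the regret from $\sqrt T\,\mathrm{polylog}\,T$ to $\Omega(T)$, even when all discount sequences are decreasing (Corollary~\ref{cor_sep}).

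\section{Preliminaries}

\subsection{Setup of repeated posted-price auctions}

The buyer has a valuation $v\in[0,1]$ and a discount sequence $\gb=\{\g_t\}_{t\ge1}$. As in~\cite{D17}, this sequence is positive and summable, and it need not be monotone. At round $t$, the algorithm $\A$ offers a price $p_t\in[0,1]$, which the buyer accepts ($a_t=1$) or rejects ($a_t=0$). The price is a deterministic function of $a_1,\dots,a_{t-1}$ and does not depend on the horizon $T$. The buyer knows $\A$ and $T$, and he maximizes $\sum_{t\le T}\g_ta_t(v-p_t)$. The strategic regret is
$$\SReg(T,\A,v,\gb):=\sum_{t=1}^T(v-a_tp_t),$$
evaluated at his optimal strategy. All our bounds hold however he chooses among optimal strategies. An algorithm is \emph{no-regret} for $\gb$ if $\sup_v\SReg(T,\A,v,\gb)=o(T)$.

\subsection{Notations and auxiliary definitions}

Write $\G_t:=\sum_{s\ge t}\g_s$.

\begin{definition}
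For an integer $m\ge2$ and a real $H\ge2$, the class $\D(m,H)$ consists of the discount sequences that satisfy, for all $t$,
$$\mathrm{(P)}\quad\g_t<\g_{t+1}+\dots+\g_{t+m},\qquad\qquad\mathrm{(I)}\quad\G_t\le H\g_t.$$
Its decreasing members form the class $\D^\downarrow(m,H)$.
\end{definition}

Condition (P) asks for some patience, and (I) for some impatience. By (I), $\G_{t+1}\le(1-1/H)\G_t$, so
\begin{equation}\label{eq_tail}
\G_{t+j}\le H(1-1/H)^j\g_t.
\end{equation}
For $\g\in(1/2,1)$, let $m_\g$ be the least $m$ with $\g+\dots+\g^m>1$, that is, with $\g^{m+1}<2\g-1$. The geometric sequence $\{\g^{t-1}\}$ lies in $\D^\downarrow(m_\g,1/(1-\g))$, and $m_\g=2$ exactly when $\g>(\sqrt5-1)/2$. More generally, $\D(m_\g,1/(1-\g'))$ contains every sequence whose ratios $\g_{t+1}/\g_t$ vary within $[\g,\g']$.

\begin{definition}
An algorithm is \emph{never-decreasing} (in the class $\ND$) if $p_{t+1}\ge p_t$ for every $t$ and every buyer strategy. The minimax regret of a class $\D$ of discount sequences is
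$$R(T,\D):=\inf_{\A\in\ND}\ \max_{T'\le T}\ \sup_{v\in[0,1],\,\gb\in\D}\SReg(T',\A,v,\gb).$$
\end{definition}

The maximum over $T'$ expresses horizon independence: one algorithm must serve all horizons up to $T$. Against $\A\in\ND$, a strategic buyer never accepts a price above $v$. Hence every round contributes a non-negative amount to the regret. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

\subsection{Background on pricing algorithms}
\label{sec_back}

\underline{\bf Consistency.} An algorithm is \emph{weakly consistent}~\cite{DWWW} if it has two properties. When the price changes right after $p$ is accepted, all later prices are at least $p$. When it changes right after $p$ is rejected, all later prices are at most $p$. So a never-decreasing algorithm that repeats every rejected price is weakly consistent.

\underline{\bf Known algorithms.} Kleinberg and Leighton~\cite{KL} found the rate $\Theta(\log\log T)$ for a truthful buyer, using a search whose step is squared after each rejection. Amin et al.~\cite{ARS} introduced the strategic model and proved a lower bound of order $\sum_{t\le T}\g^{t-1}$. Mohri and Mu\~noz Medina~\cite{MM} made lying costly by means of $r$ penalization rounds. Drutsa~\cite{DWWW} added exploitation rounds and obtained PRRFES, which does lower prices. We will use the following case ($\varkappa=1$) of \cite[Th.~1]{D17}: if $\gb$ is decreasing and $\G_{t+r}<\g_t/2$ for all $t$, then PRRFES with parameter $r$ satisfies, for $T\ge2$,
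\begin{equation}\label{eq_prrfes}
\SReg\le(rv+4)(\log_2\log_2T+2).
\end{equation}
Its never-decreasing version prePRRFES is analyzed in \cite[Th.~2]{D17}. There $r$ must lie between $\log_\g(1-\g^2)$ and $\log_\g(1-\g)$, and the factor in front of $\log_2\log_2T$ exceeds $rv$. This is the theorem that we improve.

\subsection{Related work}

Haghtalab et al.~\cite{HLNW} obtain regret $O(\log T+H\log H)$ by a binary search with delays. Zuo~\cite{Zuo} obtains $O(H)$ with menus that contain fractional allocations. His menus give up less allocation as the uncertainty shrinks, and the first stage of our algorithm has a similar effect with posted prices alone. Both bounds are for geometric discounting. Monotone prices have also been studied for non-strategic stochastic demand, by Chen~\cite{Chen} and by Jia et al.~\cite{JLR}. There the difficulty is noise, while here it is the buyer's incentives. The closest work to ours is~\cite{D17,D18}. We take from it the idea that a buyer will reject a profitable price in order to stop it from rising.

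\section{Never-decreasing pricing with additive cost of patience}
\label{sec_upper}

In this section we define the algorithm, state two facts about the buyer's response to it, and bound its regret.

We call the algorithm \emph{Rejection-Slowed Ramp} (RSR). It raises the price in small steps, and each rejection makes all later steps smaller. Given $m$ and $H$, put
$$\mu:=\min\{m,H\},\qquad K:=\lceil H/\mu\rceil,\qquad x_k:=1-k/K,\qquad z_l:=2^{1-l-2^l}.$$
For $0\le k<K$ and $l\ge0$, define the steps $\delta$, the release times $\tau$ and the gap bounds $W$ by
\begin{equation}\label{eq_param}
\begin{aligned}
\delta_k&:=\frac{Kx_k^3}{20H^2},&\tau_k&:=0,&W_k&:=x_k^2,\\
\delta_{K+l}&:=\frac{z_{l+1}}{8K^2H^2},\qquad&\tau_{K+l}&:=2^{2^l},\qquad&W_{K+l}&:=\frac{z_l}{4K^2}.
\end{aligned}
\end{equation}
The steps decrease and the release times do not. The numbers $W_k$ are used only in the analysis.

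Let $k_t$ be the number of rejections in rounds $1,\dots,t$. Round $t$ is \emph{raising} if $t\ge\tau_{k_t}$ and there is no rejection in rounds $t-m+1,\dots,t$. RSR starts with $p_1=0$ and sets
$$p_{t+1}:=\min\{1,p_t+\delta_{k_t}\}\ \text{ if round $t$ is raising},\qquad p_{t+1}:=p_t\ \text{ otherwise}.$$
It is horizon-independent, never-decreasing and weakly consistent. The pseudo-code is in Appendix~\ref{app_code}. The second line of~\eqref{eq_param} follows the search of~\cite{KL}, with release times in the role of the exploitation rounds of~\cite{DWWW}.

A never-decreasing price cannot recover once it passes $v$. The pause of $m$ rounds after a rejection prevents this, by the argument of \cite[Prop.~3]{D17} with a single rejection.

\begin{proposition}\label{prop_safe}
If $\gb$ satisfies \textup{(P)} and $v>0$, then against RSR the strategic buyer faces prices $p_t<v$ for all $t\le T-m+1$.
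\end{proposition}

The next proposition replaces penalization rounds. Its proof changes one rejection into an acceptance and keeps \emph{all} the other decisions. Apart from the loss of one pause, this only replaces each later step $\delta_{j+1}$ by $\delta_j$. The value of a rejection is therefore governed by \emph{differences} of steps, which can be much smaller than the steps themselves.

\begin{proposition}\label{prop_gap}
Let $\rho\ge1$ and $\G_t\le\rho H\g_t$ for all $t$. If the strategic buyer makes his $k$-th rejection against RSR at a round $t$ with $p_t<v$, then $\tau_{k-1}<T$ and $v-p_t\le\rho^2W_k$.
\end{proposition}

These two facts give the upper bound. All three proofs are in Appendix~\ref{app_upper}.

\begin{theorem}\label{th_upper}
Let $\A$ be RSR with parameters $m\ge2$ and $H\ge2$. For all $\rho\ge1$, $\gb\in\D(m,\rho H)$, $v\in[0,1]$ and $T\ge2$,
$$\SReg(T,\A,v,\gb)\le v\log_2\log_2T+\rho^4\big(2m+46H\min\{m,H\}\big).$$
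\end{theorem}

The main case is $\rho=1$. For a geometric rate $\g>(\sqrt5-1)/2$, it gives
$$\SReg\le v\log_2\log_2T+4+\frac{92}{1-\g}.$$
The case $\rho>1$ covers a seller who underestimates the buyer's patience. In particular, the single algorithm with $m=H=2$ has leading term $v\log_2\log_2T$ for \emph{all} $\g\in((\sqrt5-1)/2,1)$, with no tuning.

\section{Lower bounds for never-decreasing pricing}
\label{sec_lower}

We first collect the bounds that hold for a known discount sequence. Then we treat the product term, which comes from the seller's uncertainty. Finally, we combine the results. The proofs are in Appendix~\ref{app_lower}.

\subsection{Known discounting}

Part (a) of the first lemma quantifies a remark in~\cite[Sec.~4.3]{D17} on impatient buyers. Part (b) is the bound of~\cite{ARS}, which has a short proof in our class.

\begin{lemma}\label{lem_geom}
Let $\A\in\ND$ and $\gb=\{\g^{t-1}\}$ with $\g\in(0,1)$.
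\textup{(a)} If $\g+\dots+\g^{T-1}<1$, then $\sup_v\SReg(T,\A,v,\gb)\ge T/4$.
\textup{(b)} For every $T$, $\sup_v\SReg(T,\A,v,\gb)\ge\frac18\min\{T,1/(1-\g)\}$.
\end{lemma}

The lower bound of~\cite{KL} concerns a truthful buyer. The next lemma adapts their phase argument to a strategic one and keeps track of the constant.

\begin{lemma}\label{lem_loglog}
Let $\A\in\ND$, let $\gb$ be any discount sequence, and let $\ell:=\log_2\log_2T\ge2$. Then $\sup_v\SReg(T,\A,v,\gb)\ge\ell-1-\log_2\log_2(6\ell^2)$.
\end{lemma}

\subsection{Unknown discounting}

A buyer whose rate is barely above $1/2$ rejects a profitable price only in exchange for a long and almost complete freeze.

\begin{lemma}\label{lem_freeze}
Let $\A\in\ND$ and $\zeta>0$, and let $\gb$ be geometric with ratio $\alpha=(1+\zeta)/(2+\zeta)$ from round $t$ on. Suppose that the strategic buyer rejects a price $p_t<v$. Then, for each $j\ge1$ with $2^j\zeta<1$, he accepts at round $t+j$, and $p_{t+j}-p_t\le2^j\zeta(v-p_t)$.
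\end{lemma}

One consequence is that the seller needs to know a bound on $m$, although Theorem~\ref{th_upper} shows that a bound on $H$ is dispensable.

\begin{proposition}\label{prop_m}
No algorithm in $\ND$ is no-regret for all geometric rates $\g\in(1/2,1)$.
\end{proposition}

The lemma also explains the product term. Before a notable price rise, the seller must offer a freeze of about $\min\{m,H\}$ rounds, since the buyer might be impatient with a valuation just above the price. A buyer whose current round carries only a share of order $1/H$ of his remaining weight takes that offer to avoid a rise of order $1/H$. So the price gains only $O(1/H)$ per freeze. The difficulty is that the buyer plans ahead, and his earlier decisions could have revealed that his valuation is high. We rule this out by constructing, backwards in time, a discount sequence under which a buyer with a low valuation strictly prefers the whole observed history.

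\begin{proposition}\label{prop_product}
Let $n:=\lfloor\min\{m,H,T\}/24\rfloor\ge216$ and $2\le B\le H/2$. For every $\A\in\ND$ there are $v\in[0,1]$ and $\gb\in\D(m,H)$ such that
$$\SReg(T,\A,v,\gb)\ge\frac1{128}\min\Big\{T,\frac{n(n+B)}9\Big\}.$$
If $B=2$, then $\gb$ can be taken in $\D^\downarrow(m,H)$.
\end{proposition}

\subsection{Minimax regret}

\begin{theorem}\label{th_minimax}
For all $m\ge2$, $H\ge3$ and $T\ge4$,
\begin{align*}
R(T,\D(m,H))&=\Theta\big(\min\{T,\ \log\log T+m+H\min\{m,H\}\}\big),\\
R(T,\D^\downarrow(m,H))&=\Omega\big(\min\{T,\ \log\log T+m+H+\min\{m,H\}^2\}\big).
\end{align*}
For fixed $m$ and $H$, both quantities equal $(1+o(1))\log_2\log_2T$ as $T\to\infty$.
\end{theorem}

Thus \emph{RSR is minimax optimal on $\D(m,H)$ in all three parameters}. It is also optimal on $\D^\downarrow(m,H)$ when $m=O(1)$ or $m=\Omega(H)$. For one geometric sequence, either $m$ or $H$ is bounded, and the product disappears.

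\begin{corollary}\label{cor_geom}
Let $\gb=\{\g^{t-1}\}$ and $T\ge4$. If $\g\le1/2$, then $R(T,\{\gb\})\ge T/4$. If $\g\in(1/2,1)$, then
$$R(T,\{\gb\})=\Theta\Big(\min\Big\{T,\ \log\log T+\frac1{1-\g}+\log\frac1{2\g-1}\Big\}\Big).$$
\end{corollary}

The last corollary shows that the quadratic growth in $H$ is caused by the ban on lowering prices.

\begin{corollary}\label{cor_sep}
Let $m=H\ge3$ and $T=H^2$. Then $R(T,\D^\downarrow(m,H))=\Omega(T)$, while PRRFES has regret $O(\sqrt T\log T\log\log T)$ on the same class at all horizons up to $T$.
\end{corollary}

\section{Conclusions}

We determined, up to absolute constants, the minimax regret of deterministic never-decreasing pricing against a buyer with an unknown discount sequence in $\D(m,H)$. A simple weakly consistent algorithm attains it, with the optimal constant in front of $\log_2\log_2T$. The restriction to never-decreasing prices leaves the rate in $T$ unchanged, but it can make the cost of the buyer's patience quadratic. For decreasing sequences with $1\ll m\ll H$, our bounds on the additive term are $\Omega(H+m^2)$ and $O(mH)$, and its exact order remains open.

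\appendix
\numberwithin{equation}{section}

\section{Deferred proofs}

Throughout, $w_t:=v-p_t$.

\subsection{Proofs from Section~\ref{sec_upper}}
\label{app_upper}

\subsubsection{Proof of Proposition~\ref{prop_safe}}
\begin{proof}
Suppose that $p_t<v\le p_{t+1}$ for some $t\le T-m$. Then the buyer earns at most $\g_tw_t$ from round $t$ on. If he rejects at $t$ instead, rounds $t,\dots,t+m-1$ are not raising, so he can buy at the price $p_t$ in rounds $t+1,\dots,t+m$. By (P), this earns more, a contradiction.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop_gap}}
\begin{proof}
Let $i:=k-1$. Change $a_t$ to $1$ and keep all the other decisions. This gains $\g_tw_t>0$ at round $t$. If $\tau_i\ge T$, none of the rounds $t,\dots,T-1$ is raising under either strategy, so the change is profitable. Hence $\tau_i<T$.

Put $\varphi_j(u):=\delta_j\mathbb{I}\{u\ge\tau_j\}$ and $\Delta_i:=\sup_{u,\,j\ge i}(\varphi_j(u)-\varphi_{j+1}(u))\ge0$. Each price is the minimum of $1$ and the sum of the steps of the earlier raising rounds. For $t\le u<t+m$, the change increases the step of round $u$ by at most $\delta_i$. For $u\ge t+m$, the last $m$ decisions are the same under both strategies and the rejection count drops by one, so the step increases by at most $\Delta_i$. An increase of $\varepsilon$ at round $u$ costs the buyer at most $\varepsilon\G_{u+1}$. By optimality and~\eqref{eq_tail}, with $\rho H$ in place of $H$,
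$$\g_tw_t\le\delta_i\sum_{j=1}^m\G_{t+j}+\Delta_i\sum_{j\ge1}\G_{t+j}\le\rho^2\g_t\,(H\mu\delta_i+H^2\Delta_i).$$
It remains to show that $H\mu\delta_i+H^2\Delta_i\le W_{i+1}$.

Let $i<K$. For $i\le j\le K-2$ we have $\varphi_j-\varphi_{j+1}=\delta_j-\delta_{j+1}\le3x_j^2/(20H^2)$. For $j\ge K-1$ we have $\varphi_j\le\delta_{K-1}=x_{K-1}^2/(20H^2)$. Thus $H^2\Delta_i\le3x_i^2/20$. Since $K\le2H/\mu$, also $H\mu\delta_i\le x_i^2/10$. The sum is at most $x_i^2/4$. This is at most $x_{i+1}^2=W_{i+1}$ if $i\le K-2$, and it equals $W_K$ if $i=K-1$.

For $i=K+l$ we have $\Delta_i\le\delta_i$, so the sum is at most $2H^2\delta_i=W_{i+1}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th_upper}}
\begin{proof}
We may assume $v>0$. The rounds $t>T-m$ cost at most $m$. For $t\le T-m$, Propositions~\ref{prop_safe} and~\ref{prop_gap}, together with $W_0=1$, give
$$0<w_{t+1}\le w_t\le\rho^2W_{k_t}.$$
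In particular, $w_t-w_{t+1}=\delta_{k_t}$ if such a round is raising. A rejection costs $v$ and an acceptance costs $w_t$. Each round $t\le T-m$ belongs to one of five groups.

\emph{Rejections.} The $k$-th one requires $\tau_{k-1}<T$, so there are at most $K+\lceil\log_2\log_2T\rceil$ of them. They cost at most $v\log_2\log_2T+K+1$.

\emph{Acceptances within $m-1$ rounds after a rejection.} Since $\sum_lz_l\le4/3$, they cost at most $\rho^2m\sum_{k\ge1}W_k\le\rho^2mK\le\rho^2(H+m)$.

\emph{Acceptances with $t<\tau_{k_t}$.} They cost at most $\rho^2\sum_l\tau_{K+l}W_{K+l}\le\rho^2\sum_l2^{-l-1}=\rho^2$.

\emph{Raising rounds with $k_t<K$.} Here $x_{k_t}\ge\sqrt{w_t}/\rho$, so $\delta_{k_t}\ge Kw_t^{3/2}/(20\rho^3H^2)$. Therefore
$$w_t=\frac{w_t(w_t-w_{t+1})}{\delta_{k_t}}\le\frac{20\rho^3H^2}K\cdot\frac{w_t-w_{t+1}}{\sqrt{w_t}}\le\frac{40\rho^3H^2}K\big(\sqrt{w_t}-\sqrt{w_{t+1}}\big).$$
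As $w_t$ is non-increasing, the total is at most $40\rho^3H^2/K\le40\rho^3H\mu$.

\emph{Raising rounds with $k_t=K+l$.} For each $l$ there are at most $\rho^2W_{K+l}/\delta_{K+l}$ of them. Since $z_l^2/z_{l+1}=2^{2-l}$, their total cost is at most
$$\rho^4\sum_l\frac{W_{K+l}^2}{\delta_{K+l}}=\frac{\rho^4H^2}{2K^2}\sum_l2^{2-l}=\frac{4\rho^4H^2}{K^2}\le4\rho^4H\mu.$$

Add these bounds and use $K+H+2\le3H\le2H\mu$.
\end{proof}

\subsection{Proofs from Section~\ref{sec_lower}}
\label{app_lower}

\subsubsection{Proof of Lemma~\ref{lem_geom}}
\begin{proof}
(a) Each round outweighs all later rounds up to $T$, and later prices are no lower. So the buyer accepts every price below $v$. Let $q_1\le q_2\le\dots$ be the prices on the path of acceptances only, and let $j:=\lceil T/2\rceil$. If $q_j\le1/2$, the valuation $1$ has regret at least $j/2\ge T/4$. Otherwise take $v\in(1/2,q_j)$ different from $q_1,\dots,q_j$. This buyer faces a price above $v$ by round $j$, so the regret is at least $(T-j+1)/2\ge T/4$.

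(b) Let $R$ be the larger of the regrets for $v=1/2$ and $v=1$, and let $S:=\sum_{t\le T}\g^{t-1}$. The first buyer rejects at most $2R$ times and never pays more than $1/2$. By copying him, the second buyer earns at least $(S-2R)/2$. The second buyer's optimal discounted surplus is at most the regret against him. Hence $R\ge S/4\ge\frac18\min\{T,1/(1-\g)\}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem_loglog}}
\begin{proof}
We may assume that every valuation has regret at most $\ell$. Put $y:=6\ell^2$, $\lambda_k:=6\ell y^{-2^k}$ and $N_k:=\lfloor3\ell/\lambda_k\rfloor$. Then $N_k>2\ell/\lambda_k$ and $N_0+\dots+N_k\le y^{2^k}$.

We construct sets $S_k\subseteq[1-1/\ell,1]$ of Lebesgue outer measure at least $\lambda_k$, and rounds $t_k\le\sum_{i<k}N_i$. All valuations in $S_k$ make the same decisions up to round $t_k$, and $k$ of these decisions are rejections. Start with $S_0:=[1-1/\ell,1]$ and $t_0:=0$.

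Suppose that $S_k$ is defined and $y^{2^k}\le T$. If $v<v'$ in $S_k$ both accept in the next $N_k$ rounds, they pay the same prices, which are at most $v$. Then $N_k(v'-v)\le\ell$. So such valuations form a set of outer measure at most $\lambda_k/2$. Divide the others into $N_k$ classes by the round of their next rejection. One class has outer measure at least $\lambda_k/(2N_k)\ge\lambda_k^2/(6\ell)=\lambda_{k+1}$. Take it as $S_{k+1}$, and its round as $t_{k+1}$.

The step is possible whenever $k\le\ell-\log_2\log_2y$. So some $v\ge1-1/\ell$ rejects at least $\ell-\log_2\log_2y$ times, which gives the claim.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem_freeze}}
\begin{proof}
Scale $\gb$ so that $\g_t=1$, and set $a_s:=0$ for $s>T$. Put $h_j:=w_t-a_{t+j}w_{t+j}\ge0$. Accepting at $t$ would earn at least $w_t$, so $\sum_{j\ge1}\alpha^j(w_t-h_j)\ge w_t$. Since $\sum_{j\ge1}\alpha^j=1+\zeta$, we get $\sum_j\alpha^jh_j\le\zeta w_t$. As $\alpha>1/2$, it follows that $h_j\le2^j\zeta w_t$. If $2^j\zeta<1$, then $h_j<w_t$, so $a_{t+j}=1$ and $h_j=p_{t+j}-p_t$.
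\end{proof}

\subsubsection{Proof of Proposition~\ref{prop_m}}
\begin{proof}
Suppose that $\A$ is such an algorithm, and consider the rates $(1+\zeta)/(2+\zeta)$. Let $q_1\le q_2\le\dots$ be the prices on the path of acceptances only, and let $q:=\sup_iq_i$.

If $q<1$, take $v=1$ and $\zeta<(1-q)/2$. At a round $s<T$ of this path, rejecting earns at most $\g_s(1+\zeta)w_s$, while accepting twice earns at least $\g_s(w_s+(1-q)/2)$. So the buyer always accepts, and the regret is linear.

If $q=1$, take $v\in(0,1)$ different from all $q_i$. For each $\zeta$ and all large $T$, the buyer's first rejection must occur at one of the finitely many rounds $s$ with $q_s<v$. Some such $s$ occurs for arbitrarily small $\zeta$, each with arbitrarily large $T$. Letting $\zeta\to0$ in Lemma~\ref{lem_freeze}, we see that the price stays at $q_s$ forever if this rejection is followed by acceptances only. That continuation is then the buyer's unique optimum. The regret is at least $(T-s)(v-q_s)$ for arbitrarily large $T$, a contradiction.
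\end{proof}

\subsubsection{Proof of Proposition~\ref{prop_product}}
\begin{proof}
Let $\D$ be $\D^\downarrow(m,H)$ if $B=2$, and $\D(m,H)$ otherwise. Put
$$\theta:=\max\Big\{\frac9{n(n+B)},\frac1T\Big\},\qquad\sigma:=n\theta\le\frac1{24},\qquad\zeta:=2^{-3n-1},\qquad\alpha:=\frac{1+\zeta}{2+\zeta}\le\frac23.$$
We must find a buyer with regret at least $1/(128\theta)$. We may assume that the regret is below $T/8$ for all $v$ and all $\gb\in\D$. Then $p_1\le1/8$, as the valuation $1/8$ shows. Moreover,
\begin{equation}\label{eq_noover}
\text{no buyer with $v\ge1/4$ and $\gb\in\D$ faces a price above $v$ at a round $t\le T/2$.}
\end{equation}

\emph{Step 1: the path.} We define a path of decisions with prices $p_s$, together with numbers $F_s$. The number $F_s$ will be a valuation that the seller cannot exclude. Round $1$ is \emph{free}, and $F_1:=1/4$. At a free round $s$, let $q^s_j$ be the price that would be offered at round $s+j$ after $j$ further acceptances. If
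\begin{equation}\label{eq_rule}
q_j^s>F_s+(j-1)\theta\qquad\text{for all }j=1,\dots,n,
\end{equation}
the path rejects at $s$ and accepts at $s+1,\dots,s+2n$, and the next free round is $s+2n+1$. Otherwise the path accepts at $s$, and $s+1$ is free. For every round $s$, put
$$e_s:=\max\{0,p_{s+1}-F_s\},\qquad F_{s+1}:=F_s+e_s+\theta+\tfrac14(p_{s+1}-p_s),\qquad d_s:=F_s-p_s.$$
Then $d_1\ge\theta$, and
\begin{equation}\label{eq_d}
d_{s+1}=d_s+e_s+\theta-\tfrac34(p_{s+1}-p_s)\ \ge\ \theta+\tfrac14(p_{s+1}-p_s).
\end{equation}
Stop at the first free round $t^*>1/(8\theta)$. We have $t^*\le1/(8\theta)+2n+1\le T/2$.

Call a rejection at $s$ \emph{quiet} if $p_{s+2n+1}-p_s\le2^{-n}d_s$. Steps 2--4 prove the following.

\smallskip\noindent\textbf{Claim.} \emph{Let $t\le t^*$ be free, and let all rejections before $t$ be quiet. Then $F_t\le1$. Also, there is $\gb\in\D$, geometric with ratio $\alpha$ from round $t$ on, such that every optimal strategy of the buyer with $v=F_t$ follows the path in rounds $1,\dots,t-1$.}
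\smallskip

\emph{Step 2: $F$ grows slowly.} We consider only rounds before $t$. By quietness, $e_u=0$ at each rejection and in the $2n$ rounds after it. Thus $e_s>0$ implies that $s$ is a free round at which~\eqref{eq_rule} fails for some $j\le n$. Let $u$ be the last round of the window $[s,s+j-1]$ with $e_u>0$. There is no rejection in $[s,u]$, so $p_{u+1}\le q_j^s$. Hence
$$e_s+\dots+e_u\le(F_u-F_s)+(p_{u+1}-F_u)\le j\theta.$$
In particular, $e_s\le\sigma$ for all $s<t$. Cover the rounds with $e_s>0$, from left to right, by disjoint windows of this kind. This gives $\sum_{s<t}e_s\le(t+n)\theta$, and so $F_t\le\frac14+(2t+n)\theta+\frac14p_t$. Since $(2t+n)\theta\le\frac14+6\sigma\le\frac12$ and $p_t\le F_t$, we get $F_t\le1$.

\emph{Step 3: the discount sequence.} Let $v:=F_t$, so that $\theta\le d_s\le w_s\le1$ for $s\le t$. Call a rejection at $s<t$ \emph{long} if $Bd_s\le2w_s$, and \emph{short} otherwise. A long rejection makes the rounds $s,\dots,s+n-1$ \emph{light}. A short one makes only $s$ light. All other rounds before $t$ are \emph{heavy}. Set $\g_u:=\alpha^{u-t}$ for $u\ge t$, and define the earlier weights backwards:
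\begin{align*}
&\text{heavy round }u:&&\g_u:=\tfrac{15}{16}\G_{u+1};\\
&\text{short rejection }s:&&\g_s:=\G_{s+1}/B;\\
&\text{long rejection }s:&&\g_{s+j}:=(2-j/n)\,c_s\quad(0\le j<n),\qquad\text{where }c_s:=\G_{s+n}/B.
\end{align*}

The ratio $\G_u/\g_u$ is at most $2n+B\le H$ at light rounds, and at most $3$ at all others. So (I) holds.

For $u\ge t$, condition (P) reads $(1+\zeta)(1-\alpha^m)>1$. It holds because $\alpha^m\le2^{-m/2}<\zeta/2$. For $u<t$, each of the three rules gives $\g_u\le\frac{15}{16}\G_{u+1}$. Every run of light rounds has length at most $n$ and is followed by more than $n$ heavy rounds. So at least $n$ of the rounds $u+1,\dots,u+m$ are not light. Hence $\G_{u+m+1}\le(2/3)^n\G_{u+1}<\G_{u+1}/16$, which gives (P).

If $B=2$, all rejections are long, and $\gb$ is decreasing. Indeed, (P) implies $\G_u>2\g_u$ for all $u$. This gives $\g_u>\g_{u+1}$ at heavy rounds, and $\g_{s+n-1}>c_s=\G_{s+n}/2>\g_{s+n}$ at the end of a light run. Inside a light run and from round $t$ on, the weights decrease by definition. So $\gb\in\D$ in all cases.

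\emph{Step 4: the buyer follows the path.} Let $V_u$ be the largest surplus that he can earn in rounds $u,\dots,T$ after following the path before $u$. Put $L_u:=\G_uw_u-V_u$. The \emph{loss} of a continuation from $u$ is $\G_uw_u$ minus its surplus. The loss is a sum of non-negative terms, one for each round $i\ge u$. The term is $\g_i$ times the price rise since $u$ if he buys at $i$, and it is $\g_iw_u$ if he does not, which includes all $i>T$.

We show by backward induction that the decision of the path is the unique optimal one at each round before $t$. We also show that
\begin{equation}\label{eq_inv}
V_u\ge\G_uw_u/3\qquad\text{and}\qquad L_u\le\G_u(2d_u+5\sigma)
\end{equation}
when $u=t$, when $u$ is heavy, and when $u$ is a rejection. For $u=t$, this follows from $V_t\ge\g_tw_t$ and $w_t=d_t$.

\emph{A heavy round $u$.} The round $u+1$ satisfies~\eqref{eq_inv}. By~\eqref{eq_d}, $w_{u+1}\ge d_{u+1}\ge(w_u-w_{u+1})/4$, so $w_{u+1}\ge w_u/5$. Accepting earns
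$$\g_uw_u+V_{u+1}\ge\big(\tfrac{15}{16}+\tfrac1{15}\big)\G_{u+1}w_u>\G_{u+1}w_u,$$
and rejecting earns at most $\G_{u+1}w_u$. So the buyer accepts, and $V_u\ge\g_uw_u\ge\G_uw_u/3$. By~\eqref{eq_d} and $e_u+\theta\le2\sigma$,
$$L_u=\G_{u+1}(p_{u+1}-p_u)+L_{u+1}\le\tfrac{16}{31}\G_u(2d_u+9\sigma)\le\G_u(2d_u+5\sigma).$$

\emph{A rejection at $s$.} The free round $f:=s+2n+1\le t$ satisfies~\eqref{eq_inv}. By~\eqref{eq_d}, $d_f\le d_s+(2n+1)\theta$. As $\theta\le d_s$, we get $L_f\le(9n+4)\G_fd_s$. The rounds $s+n,\dots,s+2n$ are heavy, so $\G_f=(16/31)^{n+1}\G_{s+n}$. For $s<u\le s+n$, following the path up to $f$ and using quietness gives
\begin{equation}\label{eq_V}
V_u\ge\G_uw_f-L_f\ge\G_u\Big(w_s-\big[2^{-n}+(9n+4)(\tfrac{16}{31})^{n+1}\big]d_s\Big)\ge\G_u\Big(w_s-\frac{d_s}{n^3}\Big).
\end{equation}

Suppose that the rejection is short. Then $\g_sw_s<\G_{s+1}d_s/2$. Accepting at $s$ takes the price above $F_s$, so it earns at most
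$$\g_sw_s+\G_{s+1}(w_s-d_s)<\G_{s+1}(w_s-d_s/2)<V_{s+1}.$$
Hence the buyer rejects.

Suppose that the rejection is long, and write $c:=c_s$. We have
$$\G_{s+1}d_s\le c(2n+B)d_s\le c(2n+2)w_s<cn^2w_s.$$
So~\eqref{eq_V} gives $V_u>\G_uw_s-cw_s/n$ for $s<u\le s+n$. At a light round $u>s$, rejecting earns at most $\G_uw_s-cw_s$, so the buyer accepts. At round $s$, rejecting and then playing optimally has loss less than $(2+1/n)cw_s$.

Now take any continuation that accepts at $s$. Let $s+j$ be its first rejection among $s+1,\dots,s+n-1$, and let $j:=n$ if there is none. By~\eqref{eq_rule} and $d_s\ge\theta$, its price at round $s+i$ is at least $p_s+\theta\min\{i,j\}$. Since $w_s\le1$ and $n\theta\le1$, that round adds at least $\g_{s+i}w_s\theta\min\{i,j\}$ to the loss, whatever the decision. Sum over $i\ge1$, leaving out $i=j$ if $j<n$. Using $\min\{i,j\}\ge ij/n$ for $i<n$, we get at least
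$$cw_s\theta j\Big(\frac{n-3}2+B\Big)\ge cw_s\theta j\,\frac{n+B}3\ge\frac{3j}n\,cw_s.$$
If $j=n$, this is $3cw_s$. If $j<n$, the rejection at $s+j$ adds $(2-j/n)cw_s$. In both cases the loss is at least $(2+2/n)cw_s$. Hence the buyer rejects at $s$.

It remains to check~\eqref{eq_inv} at $s$. For both kinds of rejection, \eqref{eq_V} gives $L_s\le\g_sw_s+\G_sd_s/n^3$. The first inequality follows from $\g_s\le\G_s/3$ and $d_s\le w_s$. For the second, $\g_sw_s\le\G_sd_s/2$ in the short case, and $\g_sw_s\le2\G_s/(n+B)\le\G_s\sigma$ in the long case. The Claim is proved.

\emph{Step 5: conclusion.} We show by induction that all rejections before $t^*$ are quiet. Suppose that the path rejects at $t<t^*$ and that the earlier rejections are quiet. The buyer of the Claim reaches round $t$ along the path, and $v=F_t\ge1/4$. Since $q_1^t>v$, he rejects there by~\eqref{eq_noover}. By Lemma~\ref{lem_freeze}, he then accepts in the next $2n+1$ rounds, at prices at most $p_t+2^{2n+1}\zeta d_t=p_t+2^{-n}d_t$. These are also the prices of the path, so the rejection at $t$ is quiet.

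The Claim therefore applies to $t=t^*$. For its buyer, the regret is at least
$$\sum_{s<t^*}(F_{t^*}-p_s)\ge\theta\sum_{s<t^*}(t^*-s+1)\ge\frac{\theta(t^*)^2}2\ge\frac1{128\theta},$$
as required.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th_minimax}}
\begin{proof}
The upper bound follows from Theorem~\ref{th_upper} with $\rho=1$ and from $\SReg\le T$. For the lower bounds, it suffices to obtain each term separately, truncated at $T$.

The geometric sequence with rate $1-1/H\ge2/3$ lies in $\D^\downarrow(m,H)$. So Lemma~\ref{lem_geom}(b) gives $\min\{T,H\}/8$. Together with Lemma~\ref{lem_loglog}, this gives $\Omega(\log\log T)$ for all $T\ge4$.

Next, take $\g\le2/3$ slightly above the positive root of $\g+\dots+\g^m=1$, so that $\g+\dots+\g^{m-1}<1$. This geometric sequence also lies in $\D^\downarrow(m,H)$. Lemma~\ref{lem_geom}(a), at the horizon $\min\{T,m\}$, gives $\min\{T,m\}/4$.

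Let $\mu=\min\{m,H\}$. If $\min\{\mu,T\}<24\cdot216$, then $\min\{T,\mu^2\}\le\min\{T,H\mu\}=O(\min\{T,H\})$, and nothing more is needed. Otherwise Proposition~\ref{prop_product} applies, with $n\ge\min\{\mu,T\}/48$. The choice $B=H/2$ gives $\Omega(\min\{T,H\mu\})$ on $\D(m,H)$. The choice $B=2$ gives $\Omega(\min\{T,\mu^2\})$ on $\D^\downarrow(m,H)$.

The last assertion follows from Theorem~\ref{th_upper} and Lemma~\ref{lem_loglog}.
\end{proof}

\subsubsection{Proofs of Corollaries~\ref{cor_geom} and~\ref{cor_sep}}
\begin{proof}[Proof of Corollary~\ref{cor_geom}]
For $\g\le1/2$, apply Lemma~\ref{lem_geom}(a). Let $\g>1/2$ and $H:=1/(1-\g)$. If $\g\ge2/3$, then $m_\g=2$ and $\log\frac1{2\g-1}=O(1)$. If $\g<2/3$, then $H<3$ and $m_\g=\Theta(\log\frac1{2\g-1})$. In both cases Theorem~\ref{th_upper} gives the upper bound. The lower bound follows from Lemma~\ref{lem_loglog}, Lemma~\ref{lem_geom}(b), and Lemma~\ref{lem_geom}(a) at the horizon $\min\{T,m_\g-1\}$.
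\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_sep}]
The lower bound is a case of Theorem~\ref{th_minimax}. For $r:=\lceil H\ln(2H)\rceil$, inequality~\eqref{eq_tail} gives $\G_{t+r}<\g_t/2$. So~\eqref{eq_prrfes} applies on the whole class.
\end{proof}

\section{Pseudo-code of the algorithm}
\label{app_code}

\begin{algorithm}[H]
\caption{Rejection-Slowed Ramp (RSR)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $m$ and $H$, with $\delta_k$ and $\tau_k$ given by~\eqref{eq_param}
\STATE \textbf{Initialize:} $p:=0$, $k:=0$, $\mathit{last}:=-\infty$
\FOR{$t=1,2,\dots$}
\STATE Post the price $p$
\IF{the buyer rejects}
\STATE $k:=k+1$, $\mathit{last}:=t$
\ELSIF{$t\ge\mathit{last}+m$ and $t\ge\tau_k$}
\STATE $p:=\min\{1,p+\delta_k\}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\end{document}
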